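# Almost Sure Detection of the Number of Signals: An Integral Test for the Largest Eigenvalue

Claude

*Autonomous unpublished manuscript*

***Abstract*—Eigenvalue tests for the number of signals are made consistent by letting their false alarm probability $\alpha_n$ decrease with the sample size $n$. We determine how fast it must decrease for the tests to err only finitely often on a growing record. The noise is white Gaussian, real or complex, the levels $\alpha_n$ are nonincreasing, and the number of sensors $p_n$ is fixed or grows regularly, at most linearly in $n$. With $L_n=\log(1/\alpha_n)$, we prove that the exactly calibrated largest root test almost surely gives finitely many false alarms if $\sum_n \alpha_nL_n^{2/3}(p_n+L_n)^{1/3}/n$ converges, and infinitely many otherwise. This criterion joins the law of the iterated logarithm to the law of the fractional logarithm. For a fixed number of sufficiently strong Gaussian signals, $L_n=o(n)$ and $p_n/n\to c_0\in(0,1)$, it also characterizes the strong consistency of the Kritchman–Nadler estimator, with Tracy–Widom thresholds and estimated noise level.**

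***Index Terms*—Integral test, law of the iterated logarithm, number of signals, random matrix theory, strong consistency.**

## I. Introduction

An estimate of the number of signals is often recomputed as data accumulate. One then wants it to settle on the correct value and stay there. For information theoretic criteria [2] with a fixed number of sensors, the law of the iterated logarithm guarantees this when the penalty grows faster than $\log\log n$ and slower than $n$ [3]. The same law governs order selection for autoregressions [4].

Kritchman and Nadler [1] replace the penalty by a sequence of hypothesis tests. Their random matrix theory (RMT) estimator compares each sample eigenvalue with a Tracy–Widom threshold of level $\alpha$. For a fixed number of sensors, they show that slowly decreasing levels $\alpha_n$ make its error probability tend to zero. This leaves open whether the errors ever stop. It also does not cover large arrays, where the Tracy–Widom approximation is most accurate.

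We address two questions: 1) For which levels $\alpha_n$ does the largest noise eigenvalue cross its threshold only finitely often? 2) How does the answer depend on the growth of the array?

The condition $\sum\alpha_n<\infty$ is sufficient but far from necessary, since successive tests share most of their data. We give a necessary and sufficient condition, valid from fixed dimension up to dimension proportional to $n$. The critical level is roughly $1/(p_n^{1/3}\log n)$, and the criterion determines all the logarithmic corrections to it.

Section II gives the model and reviews earlier work. Section III presents the integral test and the estimates behind it. Section IV applies it to estimators of the number of signals, and Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation and Previous Work

*Notation:* We set $\beta=1$ for real and $\beta=2$ for complex data. The spectral norm is $\|\cdot\|$, the conjugate transpose is $(\cdot)^H$, and $\preceq$ is the positive semidefinite order. The norm of a vector of $k$ independent standard real or complex Gaussians is denoted $\chi_k$, with $\chi_0=0$. Positive constants $c,C$ may change from line to line.

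### A. Problem Formulation

Let $\mathbf Z$ be an infinite array of independent standard Gaussians, and let $\mathbf Z_{p,n}$ be its upper left $p\times n$ corner. At stage $n$ we use $n$ samples from each of $p_n\ge1$ sensors. The sequence $p_n$ is nondecreasing, and for some $\gamma\ge1$, all large $n$ and all $m\ge n$,

$$p_n\le\gamma n,\qquad p_m-p_n\le 1+\gamma p_n\frac{m-n}{n}.\tag{1}$$

Examples are constant $p_n$, $\lfloor\log n\rfloor$, $\lfloor n^\theta\rfloor$ with $0<\theta\le1$, and $\lfloor c_0n\rfloor$. The data matrix at stage $n$ is

$$\mathbf X=\mathbf A_{p_n}[\mathbf s_1,\dots,\mathbf s_n]+\sigma\mathbf Z_{p_n,n}.\tag{2}$$

Here $\mathbf A_p$ consists of the first $p$ rows of a fixed steering matrix with $K$ columns. For large $n$ we assume $p_n>K$ and $\operatorname{rank}\mathbf A_{p_n}=K$. The signals $\mathbf s_i$ are i.i.d. centered Gaussian vectors with nonsingular covariance, independent of $\mathbf Z$. The eigenvalues of $\mathbf X\mathbf X^H/n$ are $\ell_1\ge\ell_2\ge\cdots$, and the $K$th population eigenvalue is $\sigma^2+\lambda_K^{(n)}$.

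Define

$$Y_{p,n}=\|\mathbf Z_{p,n}\|-\sqrt n-\sqrt p,$$

and let $b_{p,n}(\alpha)$ satisfy $\Pr\{Y_{p,n}>b_{p,n}(\alpha)\}=\alpha$. We write $Y_n$ and $b_n(\alpha)$ when $p=p_n$. Throughout, $\alpha_n$ is nonincreasing and tends to zero, and $L_n=\log(1/\alpha_n)$. An estimator is *strongly consistent* if, almost surely, $\hat K_n=K$ for all large $n$.

### B. Mathematical Preliminaries

We use the following known facts.

**F1.** The ordered nonzero singular values of $\mathbf Z_{p,n}$ have density proportional to

$$\prod_i s_i^{\beta(|n-p|+1)-1}e^{-\beta s_i^2/2}\prod_{i<j}(s_i^2-s_j^2)^\beta .$$

This density is log-concave, so by Prékopa's theorem $y\mapsto\Pr\{Y_{p,n}>y\}$ is log-concave (see [12]). It also satisfies the FKG condition [13]. Hence reweighting it by a decreasing function makes the singular values stochastically smaller.

**F2.** Let $p\le n$ and $\mathbf H=\left(\begin{smallmatrix}0&\mathbf Z_{p,n}\\ \mathbf Z_{p,n}^H&0\end{smallmatrix}\right)$. Up to zero eigenvalues, Householder reduction makes $\mathbf H$ unitarily equivalent to the adjacency matrix of a path with independent edge weights [11]. The first vertex can be the coordinate of the first row or of the first column. The weights are then, respectively,

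$$\chi_n,\chi_{p-1},\chi_{n-1},\dots,\chi_{n-p+1},\chi_0\qquad\text{or}\qquad\chi_p,\chi_{n-1},\chi_{p-1},\dots,\chi_{n-p},\chi_0 .$$

The final zero weight leads out of the last vertex.

**F3.** We have $\sqrt{(k-1)_+}\le\mathbb E\chi_k\le\sqrt k$ and $\mathbb Ee^{t(\chi_k-\mathbb E\chi_k)}\le e^{t^2/2}$. For $\eta,t\ge0$, Chernoff's bound gives

$$\Pr\{\chi_k^2>(1+\eta)k+t\}\le e^{-c\min(\eta,1)t}.$$

**F4.** Let $\mathbf v$ be uniform on the unit sphere and let $\mathbf M$ be Hermitian. Then $\mathbf v^H\mathbf M\mathbf v$ is at least its mean with probability at least an absolute constant, and likewise at most its mean. Indeed, the deviation has the sign of a centered Gaussian quadratic form, whose fourth moment is at most 15 times its squared variance.

**F5.** With probability at least $1-2e^{-t}$, we have $\|\mathbf Z_{p,n}\mathbf Z_{p,n}^H-n\mathbf I\|\le C(\sqrt{n(p+t)}+p+t)$ [14, Th. 4.6.1].

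**F6.** Let $F_\beta$ be the Tracy–Widom law, and let $\mu_{n,p},\xi_{n,p}$ be the centering and scaling used in [1]. Up to relative errors $O(1/n)$, when $p/n\to c_0\in(0,1)$ they equal $(1+\sqrt{p/n})^2$ and $n^{-1}(\sqrt n+\sqrt p)(n^{-1/2}+p^{-1/2})^{1/3}$. In this limit, with $p$ even if $\beta=1$,

$$\sup_{s\ge0}\left|\Pr\{\|\mathbf Z_{p,n}\|^2/n\le\mu_{n,p}+s\xi_{n,p}\}-F_\beta(s)\right|=O(n^{-2/3})$$

[15], [16]. Also $1-F_\beta(s)\asymp s^{-3\beta/4}e^{-2\beta s^{3/2}/3}$ as $s\to\infty$ [18].

**F7.** Suppose $\sum\Pr\{E_i\}=\infty$ and $\sum_{i,j\le N}\Pr\{E_i\cap E_j\}\le C(\sum_{i\le N}\Pr\{E_i\})^2$ for large $N$. Then infinitely many $E_i$ occur with positive probability [17].

### C. Previous Work: Iterated and Fractional Logarithms

For one sensor the largest eigenvalue is a sample mean. The boundaries that it crosses infinitely often are characterized by the integral test of Kolmogorov, Erdős and Feller [5], [6].

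The closest results in growing dimension concern nested Wigner matrices. Paquette and Zeitouni [7] proved that the normalized largest eigenvalue of the Gaussian unitary minor process, divided by $(\log n)^{2/3}$, has upper limit $4^{-2/3}$. They called this a law of fractional logarithm and traced it to decorrelation over $n^{2/3}$ steps. The constant for the lower limit was found in [8], and both laws were extended to general Wigner matrices in [9].

These results identify the leading constant. In terms of levels, they locate the critical $\alpha_n$ up to a factor $n^{o(1)}$. To our knowledge, no exact criterion has been given for an extreme eigenvalue in growing dimension, and the transition between the two laws has not been described.

## III. An Integral Test for the Largest Eigenvalue

### A. The Criterion

For a level $\alpha=e^{-L}$ define

$$\psi=\psi(L,p)=L^{1/3}(p+L)^{1/6},\qquad a=a(L,p)=L/\psi .$$

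The threshold $b_{p,n}(\alpha)$ turns out to be of order $a$, and a typical overshoot is of order $1/\psi$. Over $\Delta$ samples, $Y_n$ fluctuates by about $\sqrt{\Delta/n}$. Heuristically, then, a false alarm lasts about $n/\psi^2$ samples, and new ones begin at rate $\alpha\psi^2/n$. Our main result confirms this count. Put $\Lambda_n=\log(p_n\log n)$ and $\omega_n=\psi(\Lambda_n,p_n)$.

*Theorem 1:* Let $p_n$ be nondecreasing and satisfy (1), and let $\alpha_n$ be nonincreasing with limit zero. For every real $D$,

$$\Pr\{Y_n>b_n(\alpha_n)+D/\omega_n\text{ infinitely often}\}$$

equals 0 or 1 according as the series

$$\sum_n\frac{\alpha_n}{n}\,L_n^{2/3}(p_n+L_n)^{1/3}\tag{3}$$

converges or diverges.

The case $D=0$ is the largest root test with known noise level. The margin $D/\omega_n$ will absorb the effects of signals and of noise estimation.

### B. The Underlying Estimates

In the following lemmas $p\le2\gamma n$, $L$ exceeds a large constant, $L/n$ is below a small constant, and $\alpha=e^{-L}$. Constants depend only on $\gamma$ unless stated otherwise. Note that

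$$a\le\sqrt L\le\psi\le\sqrt{p+L},\qquad\psi^2=a\sqrt{p+L}.$$

Multiplying $L$ by $M\ge1$ multiplies $a$ by a factor between $M^{1/2}$ and $M^{2/3}$, and $\psi$ by at most $M^{1/2}$.

For $x>\|\mathbf Z_{p,n}\|$, let $\mathbf G(x)$ be the $2\times2$ block of $(x-\mathbf H)^{-1}$ on the coordinates of the first row and the first column. Its diagonal entries are $G_r$ and $G_c$.

*Lemma 1:* Let $x=\sqrt n+\sqrt p+a$. With probability at least $1-Ce^{-cL}$, we have $\|\mathbf Z_{p,n}\|<x$ and

$$\mathbf G(x)\preceq\operatorname{diag}\Big(\frac1{\sqrt p+c\psi},\frac1{\sqrt n+c\psi}\Big),\qquad G_r\ge\frac1{\sqrt p+C\psi},\qquad G_c\ge\frac1{\sqrt n+C\psi}.$$

Moreover, $\Pr\{Y_{p,n}>a\}\ge e^{-CL}$.

The proof adapts the quadratic form method of Ledoux and Rider [10]. Log-concavity turns these rough tail bounds into comparisons that are accurate up to constant factors.

*Lemma 2:* The threshold $b=b_{p,n}(\alpha)$ satisfies $ca\le b\le C_*a$ for a constant $C_*$. For all $t\ge0$,

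$$\Pr\{Y_{p,n}>b-t/\psi\}\le e^{Ct}\alpha,\qquad\Pr\{Y_{p,n}>b+t/\psi\}\le e^{-ct}\alpha .$$

The next lemma is a maximal inequality of Lévy–Ottaviani type, run backward in time.

*Lemma 3:* Fix $B\ge1$, on which the constants may depend, and compute $\psi,a$ with $p=p_n$. Suppose that $L\ge B^{-1}\log p_n$, that $n\le m\le n(1+B\psi^{-2})$, and that either $p_m=p_n$ or $p_n\ge L$. Then for $a/B\le y\le Ba$,

$$\Pr\Big\{\max_{n\le j\le m}Y_j>y\Big\}\le C\Pr\{Y_n>y-C/\psi\}+\alpha^2.\tag{4}$$

Furthermore,

$$b_m(\alpha)\le b_n(\alpha)+C/\psi.\tag{5}$$

The last lemma bounds the dependence between false alarms at short and at long lags.

*Lemma 4:* Let $n<m$, $p=p_n$, $q=p_m$, $\psi=\psi(L,q)$ and $b=b_m(\alpha)$, where now only $L/m$ need be small. Let $E$ be an event determined by $Y_n$ on which $0\le Y_n\le\min\{\sqrt n,2C_*a(L,p)\}$. Put $\Pi=\Pr\{E,\ Y_m>b\}$. There is a constant $c_*>0$ such that:

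(a) if $Y_n\le b+c_*\psi\log(m/n)$ on $E$, then $\Pi\le C\Pr\{E\}\big(e^{-cL}+e^{-c\psi^2(1-n/m)}\big)$;

(b) if $1-n/m\ge L^2q^{-1/3}$, then $\Pi\le C\alpha\Pr\{E\}$;

(c) if $q\le L^7$ and $m\ge nL^{17}$, then $\Pi\le C\alpha(\Pr\{E\}+\alpha)$.

## IV. Strong Consistency of Estimators of the Number of Signals

In this section we assume the model (1)–(2), together with

$$L_n=o(n),\qquad\liminf_{n\to\infty}\frac{1+\lambda_K^{(n)}/\sigma^2}{(1+\sqrt{p_n/n})^2}>1.\tag{6}$$

The second condition is void for $K=0$ and automatic for $p_n=o(n)$. For $p_n$ proportional to $n$, it is stronger than the detection limit $\lambda_K>\sigma^2\sqrt{p/n}$.

### A. Exact Thresholds

Suppose $\sigma$ is known. Declare $\ell_k$ significant if

$$\sqrt{n\ell_k}/\sigma>\sqrt n+\sqrt{p_n-k+1}+b_{p_n-k+1,n}(\alpha_n).$$

Let $\hat K_n$ be the number of significant eigenvalues before the first insignificant one.

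*Theorem 2:* Under (1), (2) and (6), $\hat K_n$ is strongly consistent if and only if (3) converges. Otherwise, almost surely, $\hat K_n>K$ infinitely often.

Some boundary cases follow.

| $p_n$ | $\alpha_n$ | Series (3) converges iff |
|---|---|---|
| fixed | $(\log n)^{-1}(\log\log n)^{-\kappa}$ | $\kappa>2$ |
| $\lfloor\log n\rfloor$ | $(\log n)^{-4/3}(\log\log n)^{-\kappa}$ | $\kappa>5/3$ |
| $\lfloor n^\theta\rfloor$, $0<\theta\le1$ | $n^{-\theta/3}(\log n)^{-\kappa}$ | $\kappa>5/3$ |

For $p=1$ the first row agrees with the Kolmogorov–Erdős test.

### B. The RMT Estimator

The estimator of [1] has the same sequential form, with the test

$$\ell_k>\hat\sigma^2(k)\,(\mu_{n,p-k}+s_n\xi_{n,p-k}),\qquad F_\beta(s_n)=1-\alpha_n .$$

The noise estimate is either $\hat\sigma_0^2=(p-k)^{-1}\sum_{j>k}\ell_j$ or its refinement by the iteration

$$\hat\sigma_{t+1}^2=\hat\sigma_0^2+\frac1{p-k}\sum_{j\le k}(\ell_j-\hat\rho_j).$$

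Here $\nu=(p-k)/n$, and $\hat\rho_j$ is the larger root of $(\ell_j-\rho)(\rho-\hat\sigma_t^2)=\nu\hat\sigma_t^2\rho$. The iteration stops if $\ell_k<\hat\sigma_t^2(1+\sqrt\nu)^2$.

*Theorem 3:* Assume (1), (2), (6) and $p_n/n\to c_0\in(0,1)$. The RMT estimator, with either noise estimate or with the true $\sigma^2$, is strongly consistent if and only if

$$\sum_n\alpha_n(L_n/n)^{2/3}<\infty .$$

Otherwise, almost surely, it overestimates $K$ infinitely often.

Thus $\alpha_n=n^{-1/3}(\log n)^{-\kappa}$ suffices precisely when $\kappa>5/3$. The choice $10^{-3}/\log n$, used in [1] for fixed $p$, gives infinitely many errors in this regime.

Take $K=0$ and $\frac{2\beta}3s_n^{3/2}=\frac13\log n+\kappa\log\log n$. By F6, $\alpha_n\asymp n^{-1/3}(\log n)^{-\kappa-\beta/2}$. This gives a fractional logarithm law for sample covariance matrices, with its second-order term.

*Corollary 1:* For pure noise, under (1) and $p_n/n\to c_0\in(0,1)$, let $T_n=(\ell_1/\sigma^2-\mu_{n,p_n})/\xi_{n,p_n}$. Almost surely,

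$$\limsup_{n\to\infty}\frac{\frac{2\beta}3(T_n)_+^{3/2}-\frac13\log n}{\log\log n}=\frac53-\frac\beta2 .$$

## V. Conclusion

A single series decides whether largest root tests on a growing record eventually stop giving false alarms. It covers real and complex Gaussian noise, and all regular growth rates from a fixed array to one proportional to the sample size.

We treated Tracy–Widom thresholds and estimated noise only for $p_n/n\to c_0\in(0,1)$. Non-Gaussian noise, and signals between the detection limit and condition (6), are not covered.

## Appendix

### Proof of Lemma 1

If $p>n$, transpose and change $L$ by a bounded factor so that $a$ is unchanged. So let $p\le n$. Put $P=p+L$, $j=\sqrt P/\psi\ge1$ and $J=\lfloor j\rfloor$. Then $aj=\psi$, $\psi^2=jL$ and $2J-1\le p$.

Use F2, with $d=p$ if the path starts at a row and $d=n$ if it starts at a column. Call the edges $\chi_{n-l}$ long and the edges $\chi_{p-l}$ short. Write the weight of $\{i,i+1\}$ as $e_i=\bar e_i+z_i$, where $\bar e_i=\mathbb Ee_i$, and put $\bar e_0=\sqrt d$. For a real vector $f$ on the path, extended by zero,

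$$Q(f):=x\sum f_i^2-2\sum e_if_if_{i+1}=\sqrt d\,f_1^2+\mathcal D(f)-2\sum z_if_if_{i+1},$$

where $\mathcal D(f)=\sum V_if_i^2+\sum\bar e_i(f_i-f_{i+1})^2$ and $V_i=x-\bar e_{i-1}-\bar e_i$. By F3,

$$a+\frac{(i-2)_+}{4\sqrt p}\le V_i\le a+\frac{4i}{\sqrt p}.$$

Define

$$\mathcal E(f)=\sum(a+i/\sqrt P)f_i^2+\sqrt P\sum(f_i-f_{i+1})^2 .$$

Then $\mathcal D\ge c\,\mathcal E$. If $L\ge p$, this holds because $a\ge c\sqrt P$. If $L<p$, use $\bar e_i\ge c\sqrt P$ for $i\le p$ and $V_i\ge c\sqrt P$ for $i>p$. Also, $f_1^2=\sum(f_i^2-f_{i+1}^2)\le\mathcal E(f)/\psi$ by Cauchy–Schwarz.

*The random term.* Divide the edges into consecutive groups $I_0,I_1,\dots$ of length $J$. Let $M_l$ be the largest absolute partial sum of the $z_i$ in $I_l$, and let $t_l=\sqrt{1+l/L}$. By F3 and Doob's inequality,

$$\Pr\{M_l>\epsilon\psi t_l\}\le2e^{-\epsilon^2(L+l)/2}.$$

Summation by parts bounds $|\sum_{I_l}z_ih_i|$ by $M_l$ times the sum of the average of $|h_i|$ and twice the variation of $h$ on $I_l$. For $h_i=f_if_{i+1}$ this gives

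$$\Big|\sum_{i\in I_l}z_if_if_{i+1}\Big|\le CM_l\sum_{i\in I_l}\Big[\frac{t_l}j(f_i^2+f_{i+1}^2)+\frac j{t_l}(f_i-f_{i+1})^2\Big].$$

We have $\psi j=\sqrt P$, and $\psi t_l^2/j=a+l/\psi\le a+2i/\sqrt P$ on $I_l$. Hence, with probability at least $1-C_\epsilon e^{-\epsilon^2L/2}$, the random term is at most $C\epsilon\,\mathcal E(f)$ in absolute value for every $f$.

*Diagonal entries.* For small fixed $\epsilon$ we obtain $Q(f)\ge\sqrt df_1^2+c\,\mathcal E(f)$. Thus $\|\mathbf Z_{p,n}\|<x$, and

$$1/G=\min_{f_1=1}Q(f)\ge\sqrt d+c\psi,$$

where $G$ is $G_r$ or $G_c$ according to the starting vertex. For the reverse bound, let $f$ start at 1, stay constant across long edges, and drop by $1/J$ across short edges until it vanishes. Then

$$\mathcal D(f)+\mathcal E(f)\le C(aJ+J^2/\sqrt p+\sqrt P/J)\le C\psi,\tag{7}$$

so $1/G\le\sqrt d+C\psi$.

*The off-diagonal entry.* Let $\mathbf W=\mathbf Z_{p,n}\mathbf Z_{p,n}^H$. Given $\mathbf W$, the entry $G_{rc}$ is the inner product of a uniform unit vector in dimension $n$ with a vector of squared norm

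$$[\mathbf W(x^2-\mathbf W)^{-2}]_{11}\le-G_r'(x)\le\frac2a\big(G_r(x-a/2)-G_r(x)\big)\le\frac{C\psi}{a(\sqrt p+\psi)^2}.$$

Here we used convexity and the diagonal bounds at both points. By concentration on the sphere, outside an event of probability $2e^{-c\eta^2L}$,

$$|G_{rc}|\le\frac{C\eta\psi}{\sqrt n(\sqrt p+\psi)}.$$

Then $\mathbf G\preceq\operatorname{diag}\big(G_r+C\eta\psi/(\sqrt p+\psi)^2,\ G_c+C\eta\psi/n\big)$. A small fixed $\eta$ gives the stated matrix bound.

*The lower bound on the tail.* Start at a row. Let $f=\min(l,2J-l)/J$ on both ends of the $l$th long edge for $l<2J$, and $f=0$ elsewhere. As in (7), $Q(f)\le C\psi$ with probability at least $3/4$.

Multiply each of these $2J-1$ weights $\chi_k$ by $1+Ma/\sqrt k$. Since $k\ge n/2$, Chebyshev's inequality shows that this lowers $Q(f)$ by at least $cM\psi$ with probability at least $3/4$. For a large constant $M$, the modified law therefore gives $\{Q(f)<0\}$ probability at least $1/2$. Its relative entropy with respect to the original law is at most $2\beta M^2a^2J\le CL$. The data processing inequality yields $\Pr\{Y_{p,n}>a\}\ge\Pr\{Q(f)<0\}\ge e^{-CL}$. □

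### Proof of Lemma 2

Lemma 1, applied with $ML$ and $L/M$ for a large constant $M$, gives $ca\le b\le C_*a$. The function $h(y)=-\log\Pr\{Y_{p,n}>y\}$ is convex by F1, and $h(b)=L$. Lemma 1 also gives $h(2b)\le CL$ and $h(0)\le L/2$. Hence

$$c\psi\le L/(2b)\le h'(b)\le CL/b\le C\psi .$$

Both inequalities now follow from $h(b+u)\ge L+uh'(b)$. □

### Proof of Lemma 3

By (1), $p_m-p_n\le Cp_n/\psi^2$, because $p_n\ge L$ implies $\psi^2\le2p_n$.

*Deficient spectra.* Consider a $d'\times d$ matrix that is either $\mathbf Z_{q,n}$ with $p_n\le q\le p_m$, or $\mathbf Z_{p_n,n}^H$, in which case put $q=p_n$. Pad its singular values $s_i$ with zeros to length $d$. For a large constant $M$, set

$$x^*=\sqrt d+\sqrt{d'}+a(ML,q),\qquad\varphi(s)=\frac{x^*}{x^{*2}-s^2},$$

so that $a(ML,q)\ge2Ba$. Call the matrix *deficient* if its norm is below $x^*$ and $d^{-1}\sum_i\varphi(s_i)<1/(\sqrt d+C_0\psi)$.

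This average is the conditional mean of $G_c(x^*)$ or $G_r(x^*)$ given the singular values. By F4 and Lemma 1, for suitable $C_0$ each matrix is deficient with probability at most $Ce^{-cML}$. Since $p_n\le e^{BL}$, we can choose $M$ so that, with probability at least $1-\alpha^3$, none of them is deficient.

*Deleting columns.* Let $\mathbf X$ be a $d'\times(d+\Delta)$ matrix with a right-invariant law, where $1\le\Delta\le Cd/\psi^2$. Let $\mathbf X_0$ consist of its first $d$ columns. Suppose that $s=\|\mathbf X\|\ge\sqrt{d+\Delta}+\sqrt{d'}+y$, where $a/(2B)\le y\le Ba$. We claim that for a large constant $C_1$, with probability at least $c$, either $\mathbf X_0$ is deficient or

$$\|\mathbf X_0\|\ge x:=\sqrt d+\sqrt{d'}+y-C_1/\psi.\tag{8}$$

Let $\mathbf u,\mathbf v$ be the leading singular vectors. Write $\mathbf v=\cos\phi\,\mathbf v_0+\sin\phi\,\mathbf v_1$, with unit vectors supported on the kept and the deleted coordinates. Put $\mathbf v'=-\sin\phi\,\mathbf v_0+\cos\phi\,\mathbf v_1$ and $\mathbf g=\mathbf X\mathbf v'$. Let $\mathbf U$ be the restriction of $\mathbf X_0$ to $\mathbf v_0^\perp$. Up to a rotation,

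$$\mathbf X_0=[\,s\cos\phi\,\mathbf u-\sin\phi\,\mathbf g,\ \mathbf U\,].$$

The matrix $\mathbf X^\circ=[\mathbf g,\mathbf U]$ has range orthogonal to $\mathbf u$, and it is right-invariant given $\mathbf v$. Let $G^\circ(x)=x[(x^2-\mathbf X^{\circ H}\mathbf X^\circ)^{-1}]_{11}$. By two applications of F4, the following hold together with probability at least $c$:

- $\tan^2\phi\le\Delta/d$;
- if $\|\mathbf X^\circ\|<x^*$, then $G^\circ(x^*)\ge d^{-1}\sum_i\varphi(s_i(\mathbf X^\circ))$.

On this event, suppose that $\|\mathbf X_0\|<x$ and that $\mathbf X_0$ is not deficient. With $\rho=\mathbf g^H(x^2-\mathbf U\mathbf U^H)^{-1}\mathbf g$, the norm bound says that $s^2\cos^2\phi/x^2+\rho\sin^2\phi<1$. As $s>x$, we get $\rho<1$. Thus $\|\mathbf X^\circ\|<x$ and $1-\rho=1/(xG^\circ(x))$, which gives

$$s^2<x^2+x\tan^2\phi/G^\circ(x).$$

The matrices $\mathbf X^\circ$ and $\mathbf X_0$ share $d-1$ columns, so $s_i(\mathbf X^\circ)\ge s_{i+1}(\mathbf X_0)$. Using $x^*-x\ge L/\psi$ and $\psi^2\le Cd$, we obtain for large $L$

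$$G^\circ(x)\ge G^\circ(x^*)\ge\frac1{\sqrt d+C_0\psi}-\frac1{d(x^*-x)}\ge\frac1{\sqrt d+2C_0\psi}.$$

Therefore $s^2<x^2+x\Delta/\sqrt d+Cx/\psi$. On the other hand, with $h=x-\sqrt d$,

$$(\sqrt{d+\Delta}+h)^2\ge x^2+\frac{x\Delta}{\sqrt d}-\frac{h\Delta^2}{4d^{3/2}}.$$

The last term is at most $Cx/\psi$, since $h\sqrt d/x\le\min(h,\sqrt d)\le C\sqrt{p_n+L}\le C\psi^3$. Hence $s<\sqrt{d+\Delta}+h+C/\psi$, with $C$ independent of $C_1$. Taking $C_1>C$ gives a contradiction and proves the claim.

*Conclusion.* Let $\tau$ be the last $j\in[n,m]$ with $Y_j>y$. The event $\{\tau=j\}$ is invariant under rotations of the first $p_j$ rows and of the first $j$ columns of $\mathbf Z$. Condition on it and apply the claim to pass from $\mathbf Z_{p_j,j}$ to $\mathbf Z_{p_j,n}$.

The event (8) is again invariant under the row rotations. We may therefore apply the claim to the conjugate transpose and pass to $\mathbf Z_{p_n,n}$. A step with $\Delta=0$ is skipped. Summing over $j$ gives

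$$c\Pr\{\max_jY_j>y\}\le\Pr\{Y_n\ge y-2C_1/\psi\}+\alpha^3,$$

which proves (4). Taking $y=b_m(\alpha)$, with $B$ enlarged if necessary, gives $\Pr\{Y_n>b_m(\alpha)-C/\psi\}\ge c\alpha$. Lemma 2 then gives (5). □

### Proof of Lemma 4

Condition on $\|\mathbf Z_{p,n}\|=s=\sqrt n+\sqrt p+y$. The other singular values have the law of those of $\mathbf Z_{p-1,n-1}$, reweighted by the decreasing function $\prod(s^2-s_i^2)_+^\beta$. By F1 they are stochastically smaller than the unweighted ones.

Appending Gaussian columns acts on singular values by a monotone Markov kernel. To see this, take the matrix diagonal and apply Weyl's inequality. The same holds for appending rows. We may therefore replace the $p\times n$ corner by $\operatorname{diag}(s,\mathbf Z')$, with $\mathbf Z'$ standard Gaussian. After rotating, and enlarging the Gaussian block by one row and one column, we find that $\|\mathbf Z_{q,m}\|$ is stochastically smaller than the norm of

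$$\begin{pmatrix}s&\zeta\mathbf e_1^H\\ \zeta'\mathbf e_1&\mathbf V\end{pmatrix}.$$

Here $\mathbf V$ is a standard $q\times m$ Gaussian matrix, $\zeta=\chi_\Delta$ with $\Delta=m-n$, and $\zeta'=\chi_{\Delta'}$ with $\Delta'=q-p$, all independent.

Put $x=\sqrt m+\sqrt q+b$. Suppose that $\|\mathbf V\|<x$ and that its resolvent block satisfies $\mathbf G(x)\preceq\operatorname{diag}(g_r,g_c)$. By a Schur complement, the displayed matrix has norm below $x$ if

$$U:=x-\zeta^2g_c>0\quad\text{and}\quad UU'>s^2,\qquad\text{where }U':=x-\zeta'^2g_r.\tag{9}$$

Let $U_0=\sqrt q+n/\sqrt m$, $U_0'=\sqrt m+p/\sqrt q$ and $\delta=1-np/(mq)$. Then

$$U_0U_0'=(\sqrt n+\sqrt p)^2+\sqrt{mq}\,\big(1-\sqrt{1-\delta}\big)^2.\tag{10}$$

*(a)* By Lemmas 1 and 2, outside probability $Ce^{-cL}$ we may take $g_r=1/(\sqrt q+w)$ and $g_c=1/(\sqrt m+w)$, where $w=c\psi\le\sqrt m$. Put $r=\Delta w/(4m)$. By F3, outside probability $2e^{-c\epsilon\psi^2\Delta/m}$,

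$$\zeta^2\le\Delta\Big(1+\frac w{2\sqrt m}\Big),\qquad\zeta'^2\le\Delta'\Big(1+\frac w{\sqrt q}\Big)+\epsilon r(\sqrt q+w).$$

Then $U\ge U_0+b+r$ and $U'\ge U_0'+b-\epsilon r$. For small fixed $\epsilon$, (10) gives

$$UU'\ge(\sqrt n+\sqrt p+b)^2+r\sqrt m/2 .$$

Also $s^2\le(\sqrt n+\sqrt p+b)^2+C\sqrt n\,(y-b)_+$. Since $\Delta/\sqrt{mn}\ge\log(m/n)$, condition (9) holds when $c_*$ is small enough.

*(b)* Here $q\ge L^6$. Let $x_i=\sqrt m+\sqrt q+iMa$ for $i=1,2$, where $a=a(L,q)$ and $M$ is a large constant. Outside probability $C\alpha$, we have $\|\mathbf V\|\le x-1/\psi$ by Lemma 2, and the bounds of Lemma 1 hold at $x_1$ and $x_2$. For $\lambda\le x-1/\psi$,

$$\frac1{x-\lambda}-\frac1{x_1-\lambda}\le CL\Big(\frac1{x_1-\lambda}-\frac1{x_2-\lambda}\Big).$$

Thus $\mathbf G(x)\preceq\mathbf G(x_1)+CL(\mathbf G(x_1)-\mathbf G(x_2))$. A positive semidefinite $2\times2$ matrix is at most twice its diagonal. So we may take

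$$g_r=q^{-1/2}+CL\psi/q,\qquad g_c=m^{-1/2}+CL\psi/m .$$

By F3, outside probability $2\alpha$ we have $\zeta^2\le\Delta+C(\sqrt{\Delta L}+L)$, and similarly for $\zeta'$. Both $\Delta/m$ and $\Delta'/q$ are at most $\delta$. Hence $U\ge U_0-\eta$ and $U'\ge U_0'-\eta$, where

$$\eta=C(\delta L\psi+\sqrt{\delta L}+a).$$

Moreover $y\le\eta$. Indeed, if $\delta\le1/2$ then $p\ge q/2$ and $y\le Ca$, and otherwise $y\le C\sqrt L$. The assumption gives $\delta\ge L^2q^{-1/3}$, and so $\eta\le CL^{-2/3}\sqrt q\,\delta^2$. By (10),

$$UU'-s^2\ge\sqrt{mq}\,\delta^2/4-C\sqrt m\,\eta>0,$$

and (9) holds.

*(c)* Write $\mathbf Z_{q,m}=[\mathbf Z_{q,n},\hat{\mathbf Z}]$, where $\hat{\mathbf Z}$ is independent of $E$. By F5, outside probability $2\alpha^2$,

$$\big|\|\mathbf Z_{q,m}\|^2-n-\|\hat{\mathbf Z}\|^2\big|\le\eta:=C\sqrt nL^7 .$$

Since $\psi\le CL^{3/2}$, we have $\eta/x\le C/\psi$. Applying the display in each direction gives

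$$\Pi\le2\alpha^2+\Pr\{E\}\big(2\alpha^2+\Pr\{\|\mathbf Z_{q,m}\|^2>x^2-2\eta\}\big).$$

Lemma 2 completes the proof. □

### Proof of Theorem 1

*Step 1: Truncating the levels.* The summand of (3) increases with $p_n$ and with $\alpha_n\le1/e$. Let $\alpha_n^-=e^{-2\Lambda_n}$ and $\alpha_n^+=e^{-\Lambda_n/10}$, and let $\alpha_n'$ be $\alpha_n$ clipped to $[\alpha_n^-,\alpha_n^+]$. The series converges for $\alpha_n^-$. If $\alpha_N\ge\alpha_N^+$, then by monotonicity the $N$th partial sum for $\alpha'_n$ is at least

$$c\,\alpha_N^+\max(\log N,p_N^{1/3})\ge c\,e^{(1/4-1/10)\Lambda_N}.$$

So the series for $\alpha_n$ and $\alpha_n'$ converge together, and if they converge then $\alpha_n\le\alpha_n'$ eventually.

It suffices to treat $D=0$ and $\Lambda_n/11\le L_n\le3\Lambda_n$. Indeed, for a large constant $M$, Lemma 2 gives

$$b_n(M\alpha_n')+|D|/\omega_n\le b_n(\alpha_n')\le b_n(\alpha_n'/M)-|D|/\omega_n .$$

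In the convergent case, apply the special case to $M\alpha_n'$. In the divergent case, apply it to $\alpha_n'/M$ and to $\alpha_n^-$. Only finitely many of the resulting exceedances occur where $\alpha_n'=\alpha_n^-$, and at the others $\alpha_n'\le\alpha_n$.

*Step 2: Blocks.* Fix an integer $R\ge 4$ with $c_*\log R\ge8C_*$. From now on constants may depend on $R$. Put

$$\bar\alpha_k=\alpha_{R^k},\quad\bar L_k=\log(1/\bar\alpha_k),\quad\psi_k=\psi(\bar L_k,p_{R^{k-1}}),\quad u_k=\bar\alpha_k\psi_k^2 .$$

By (1) and monotonicity, (3) converges if and only if $\sum u_k$ does.

Call $k$ exceptional if $p_{R^{k-1}}<\bar L_k$ and $p_n$ is not constant on $[R^{k-1},R^{k+1}]$. For such $k$, the bound $L_n\le3\Lambda_n$ gives $\bar L_k\le C\log k$ and $p_{R^{k+1}}\le C\log k$. Each exceptional index requires an increase of $p_n$, so only $O(\log N)$ of them lie below $N$. They also satisfy $u_k\le Ck^{-1/11}\log k$. Hence

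$$\sum_{k\text{ exceptional}}u_k\log k<\infty.\tag{11}$$

*Step 3: Convergence.* Let $k$ be nonexceptional, and write $b_j=b_j(\bar\alpha_k)$ on $[R^k,R^{k+1}]$. Partition this interval from left to right. A piece starting at $n$ ends just before the first $j$ with $j>n(1+\psi_k^{-2})$ or $b_j<b_n-1/\psi_k$.

At most $C\psi_k^2$ pieces end for the first reason, and across each of them $b$ rises by at most $C/\psi_k$, by (5). Across any other complete piece, $b$ falls by at least $1/\psi_k$. Since $0\le b_j\le C_*\psi_k$, there are at most $C\psi_k^2$ pieces in all.

By (4) and Lemma 2, each piece contains an exceedance with probability at most $C\bar\alpha_k$. The whole interval thus contains one with probability at most $Cu_k$. For exceptional $k$, apply this argument to each of the $O(\log k)$ stretches on which $p_n$ is constant. Since $b_j(\alpha_j)\ge b_j$, (11) and the Borel–Cantelli lemma finish this case.

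*Step 4: Divergence, choice of times.* By (11), $\sum u_k=\infty$ over the nonexceptional $k$ of one parity. For each such large $k$, work on $[R^{k-1},R^k]$ with $b_n=b_n(\bar\alpha_k)\ge b_n(\alpha_n)$. Take the grid $n_0=R^{k-1}$, $n_{i+1}=\lceil n_i(1+\psi_k^{-2})\rceil$ in this interval, and put

$$g_i=b_{n_i}+\tfrac12c_*\psi_k\log n_i .$$

As in Riesz's rising sun lemma, select $n_i$ if $g_j\ge g_i$ for all later grid indices $j$.

By the choice of $R$, the last value of $g$ exceeds the first by at least $C_*\psi_k$. By (5), $g_{i+1}\le g_i+C/\psi_k$. The first selected value is $\min g$. The selected value following $g_i$ is $\min_{j>i}g_j\le g_i+C/\psi_k$. Hence at least $c\psi_k^2$ times are selected.

For a selected $n$, write $L(n)=\bar L_k$ and

$$E_n=\{b_n<Y_n\le b_n+C_2/\psi(L(n),p_n)\}.$$

By Lemma 2, a large constant $C_2$ gives $\bar\alpha_k/2\le\Pr\{E_n\}\le\bar\alpha_k$. Thus $\sum\Pr\{E_n\}=\infty$.

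*Step 5: Divergence, second moment.* Let $n<m$ be selected, and apply Lemma 4 with $L=L(m)\ge L(n)$. Call the pair *far* if the hypothesis of (b) or (c) holds. In that case $\Pr\{E_n\cap E_m\}\le C\Pr\{E_n\}\Pr\{E_m\}$.

For given $n$, at most $CL(n)^4$ later selected times are not far. To see this, consider two cases.

- If $p_m>L^7$, then $1-n/m<L^2p_m^{-1/3}$. So $m$ lies in the same block as $n$, within $CL^3$ grid steps.
- If $p_m\le L^7$, then $L\le C\log\log m$ and $m<nL^{17}$. Hence $m\le n^2$ and $L\le CL(n)$. Such $m$ lie in $O(\log L(n))$ blocks, each with at most $CL(n)^3$ grid points.

Lemma 4(a) applies to all but a bounded number of these $m$. Within one block, the selection gives $b_n\le b_m+\frac12c_*\psi_k\log(m/n)$, and the other half of the allowance in (a) covers the overshoot after a bounded number of steps. In different blocks, $m/n\ge R$ and $Y_n\le2C_*\psi(L,p_m)$ on $E_n$.

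The exponent $\psi^2(1-n/m)$ in (a) is at least $ci$ after $i$ steps within a block, and at least $cL$ across blocks. Therefore

$$\sum_{m>n\text{ not far}}\Pr\{E_n\cap E_m\}\le C\Pr\{E_n\}\Big(1+\sum_ie^{-ci}+L(n)^4e^{-cL(n)}\Big)\le C\Pr\{E_n\}.$$

By F7, the event that $Y_n>b_n(\alpha_n)$ infinitely often has positive probability. It is invariant under finite permutations of the i.i.d. columns of $\mathbf Z$. By the Hewitt–Savage law, its probability is one. □

### Proof of Theorem 2

Take $\sigma=1$. The null spaces of $\mathbf A_p^H$ are nested under zero padding, so they have nested orthonormal bases. The projections $\mathbf X_2$ of the data on these spaces are therefore the $(p_n-K)\times n$ corners of one Gaussian array. Theorem 1 applies to them, and replacing $p_n$ by $p_n-K$ does not affect the convergence of (3). This settles the case $K=0$, so let $K\ge1$.

Let $\mathbf X_1$ be the projection on the signal subspace. At each stage it is independent of $\mathbf X_2$, and its columns have covariance $\boldsymbol\Sigma_1\succeq(1+\lambda_K^{(n)})\mathbf I$. Let $t=\|\mathbf X_2\|^2$, with singular vectors $\mathbf u,\mathbf v$. By F3, F5, Lemma 1 and Borel–Cantelli, almost surely for large $n$,

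$$\mathbf X_1\mathbf X_1^H\succeq(1-o(1))n\boldsymbol\Sigma_1,\qquad t\le n\big(1+\sqrt{p_n/n}+o(1)\big)^2,\qquad\|\boldsymbol\Sigma_1^{-1/2}\mathbf X_1\mathbf v\|^2\le C\log n .$$

The first bound gives $\ell_K\ge(1-o(1))(1+\lambda_K^{(n)})$. By Lemma 2 and (6), the first $K$ eigenvalues are eventually significant. By (6) we also have $\mathbf X_1\mathbf X_1^H-t\mathbf I\succeq cn\boldsymbol\Sigma_1$.

The compression of $\mathbf X\mathbf X^H$ to the span of the signal subspace and $\mathbf u$ is

$$\begin{pmatrix}\mathbf X_1\mathbf X_1^H&\sqrt t\,\mathbf X_1\mathbf v\\ \sqrt t\,(\mathbf X_1\mathbf v)^H&t\end{pmatrix}.$$

A Schur complement shows that its smallest eigenvalue is at least $t-C\log n$. Together with interlacing, this gives

$$t-C\log n\le n\ell_{K+1}\le t.\tag{12}$$

Thus $\sqrt{n\ell_{K+1}}=\|\mathbf X_2\|+o(1/\omega_n)$, and Theorem 1 with $D=\pm1$ completes the proof. □

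### Proof of Theorem 3

We keep the notation of the preceding proof. The larger root in the noise iteration satisfies $\hat\rho_j-\hat\sigma_t^2\ge\sqrt\nu\,\hat\sigma_t^2$. Hence $0\le\ell_j-\hat\rho_j\le(\nu+\sqrt\nu)\hat\sigma_t^2$. For $k\le K+1$, every iterate is therefore $\hat\sigma_0^2(1+O(1/n))$.

For $k\le K$, interlacing gives $\hat\sigma_0^2(k)\le1+o(1)+K\ell_k/(p_n-k)$. Also $s_n\xi_{n,p_n-k}\to0$, by F6 and $L_n=o(n)$. By (6), the first $K$ eigenvalues are eventually significant.

For $k=K+1$, interlacing gives $\sum_{j>k}\ell_j=\operatorname{Tr}(\mathbf X_2\mathbf X_2^H)/n+O(1)$. By chi-square concentration, almost surely $\hat\sigma^2(K+1)=1+O(\log n/n)$. Combining this with (12),

$$\sqrt{n\ell_{K+1}}/\hat\sigma(K+1)=\|\mathbf X_2\|+o(1/\omega_n).$$

Suppose first that $\alpha_n\ge n^{-1/2}$. Apply F6 to even dimensions on either side of $p_n-K$. On the scale of $\|\mathbf X_2\|$, the Tracy–Widom threshold then lies between the exact thresholds of levels $2\alpha_n$ and $\alpha_n/2$, up to an error $O(n^{-1/2})=o(1/\omega_n)$. Theorem 1 gives the result, since $p_n+L_n\asymp n$.

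In general, replace $\alpha_n$ by $\max(\alpha_n,n^{-1/2})$. The series converges for the levels $n^{-1/2}$. So this replacement does not affect convergence, and almost surely it adds only finitely many rejections at step $K+1$. □
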